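# Minimax Bounds for Outlier-Resistant Estimation of Treatment Effects with an Arbitrary Design and a Convex Outcome Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With clean Gaussian outcomes, Donoho's modulus of continuity gives the minimax error of a treatment effect for every fixed design and every convex outcome model. We prove a counterpart for outcomes that are independently replaced by arbitrary outliers, with unknown covariate-dependent probabilities at most $\varepsilon$. The governing quantity is the least value of
$$\text{maximum bias}+\sigma\|w\|_2+\sigma\varepsilon\|w\|_1$$
over weighting estimators with weights $w$, where $\sigma$ is the noise level. Up to a constant, it is a lower bound for all estimators under Gaussian errors. For $\varepsilon\le c/\log^2 n$ it is also an upper bound, once a fixed fraction of the units is deleted at random and $\varepsilon$ is multiplied by $\log^3 n$. The upper bound assumes known $\sigma$ and $\varepsilon$ and symmetric errors with Gaussian concentration. It needs no condition on leverage or overlap and no model for the contamination ratio. With worst-case deletion in place of random deletion, the logarithms disappear and $\varepsilon$ may be a small constant. Some restriction on $\varepsilon$ is necessary in general: a fixed-effects design can tolerate the random loss of half its outcomes and yet have infinite minimax error at $\varepsilon$ of order $1/\log n$. Our estimator is not computationally efficient.

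## 1 Introduction

Many estimators of the average treatment effect (ATE) are weighted sums of the outcomes. Examples are inverse probability weighting (IPW), matching, and the doubly robust (DR) estimator with a linear outcome regression (Rosenbaum and Rubin, 1983; Robins, Rotnitzky and Zhao, 1994). Without outliers, little is lost by using such estimators. For Gaussian errors, a fixed design and a convex outcome model, a weighting estimator is minimax up to a constant, and its error is given by a modulus of continuity (Ibragimov and Khas'minskii, 1985; Donoho, 1994). Armstrong and Kolesár (2021) built finite-sample optimal inference for the ATE on this fact.

One vertical outlier can move a weighted sum arbitrarily far. Harada and Fujisawa (2021) reduced this influence by density power weighting of the IPW and DR equations. They found that suppressing the outliers unbalances the remaining sample. Their correction removes the resulting bias when the contamination ratio is constant. When the ratio depends on the covariates, a bias remains, and the remedy they mention requires a correct model for the ratio. Their work raises a basic question: given a design and an outcome model, how accurately can any method estimate the effect under heterogeneous contamination?

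Existing theory answers parts of this question.

- Two-point lower bounds under contamination are classical (Huber, 1964; Chen, Gao and Ren, 2018).
- Optimal or nearly optimal regression rates are known for Gaussian covariates (Dalalyan and Thompson, 2019; Diakonikolas et al., 2026).
- Beyhum (2020) and Čížek and Čížková (2026) study particular outlier-resistant estimators with many controls.
- Li and Neykov (2026) treat global $L_2$ loss over star-shaped classes.
- Chen et al. (2020) allow arbitrary bounded designs with randomly placed outliers. They bound the prediction error of a linear model, and their bound depends on the range of the regression function.

For a general linear functional, one can view the contaminated model as a union of convex models, one for each outlier set (Cai and Low, 2004; Juditsky and Nemirovski, 2020). This inflates the noise by a factor of order $\sqrt{n\varepsilon\log(1/\varepsilon)}$. Even for a single mean it gives $\sqrt{\varepsilon\log(1/\varepsilon)}$ where the correct order is $\varepsilon$.

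In this paper we bound the minimax error from both sides by a modulus that applies to every design, convex outcome model and linear target. Roughly, the guarantee of a weighting estimator survives arbitrary outliers at the extra cost $\sigma\varepsilon\|w\|_1$, provided that comparable weights remain available when some outcomes are missing at random. The upper bound assumes symmetric errors with Gaussian concentration and $\varepsilon\le c/\log^2n$. It differs from the lower bound by a constant, the random deletion, and a logarithmic factor that multiplies $\varepsilon$ alone.

A version with worst-case deletion has no logarithms and holds for $\varepsilon$ up to a small constant. Under strict overlap, it gives the minimax rate $\sigma(n^{-1/2}+\varepsilon)$ for a constant effect with proportionally many arbitrary controls.

The main new step is to link about $1/\varepsilon$ confusable pairs of explanations into a Markov chain, along which the effects add up and the errors cancel. Our guarantees are conditional on the design and require the outcome model, which may be nonparametric, to contain the truth. We do not claim double robustness.

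Section 2 introduces the model and the modulus. Section 3 states the bounds, and Section 4 shows that their restrictions cannot be dropped. Section 5 derives rates in particular models. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Outcome Model and Treatment Effect

We condition on the treatments and covariates $(T_i,X_i)_{i=1}^n$, with $n\ge2$. Put $m(t,x)=\mathbb E[Y^{(t)}\mid X=x]$. Under unconfoundedness and consistency, the clean outcome of unit $i$ is $\theta_i+\xi_i$, where $\theta_i=m(T_i,X_i)$ and $\xi_i$ is an error.

We assume that $m$ lies in a known convex class $\mathcal M$ and that the target $\tau(m)$ is linear. The main example is the conditional ATE
$$\tau(m)=\frac1n\sum_{i=1}^n\{m(1,X_i)-m(0,X_i)\}.\tag{1}$$
The effect on the treated, the effect at a point, and the average effect over a known covariate law are also covered. Our general bounds use only the convexity of
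$$\mathcal K=\{(\theta(m),\tau(m)):m\in\mathcal M\}\subset\mathbb R^n\times\mathbb R .$$
This set may be unbounded, and positivity is not assumed.

### 2.2 Heterogeneous Contamination

Following Harada and Fujisawa (2021), we let both the ratio and the law of the outliers depend on $(T_i,X_i)$. With Gaussian errors, the outcomes are independent and
$$Y_i\sim(1-\varepsilon_i)\,\mathcal N(\theta_i,\sigma^2)+\varepsilon_i\,\delta_i,\qquad 0\le\varepsilon_i\le\varepsilon .\tag{2}$$
The ratios $\varepsilon_i$ and the laws $\delta_i$ are unknown. The numbers $\sigma>0$ and $\varepsilon\in(0,1)$ are known.

Fix $\alpha\in(0,1/4]$. The *minimax error* $R(\varepsilon)$ is the infimum of the numbers $r$ for which some estimator satisfies $P(|\hat\tau-\tau|>r)\le\alpha$ for all $(\theta,\tau)\in\mathcal K$ and all laws (2). It may be infinite.

### 2.3 Weighting Estimators and the Modulus

For a set $D$ of deleted units and $a,b\ge0$, define
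$$\omega_D(a,b)=\sup\Big\{t:\ (g,t)\in\mathcal K-\mathcal K,\ \ \sum_{i\notin D}(|g_i|-b)_+^2\le a^2\Big\}.\tag{3}$$
The constraint says that, outside $D$, we can write $g=u+v$ with $\|u\|_2\le a$ and $\|v\|_\infty\le b$. Deletion removes outcomes but leaves the target unchanged. We write $\omega=\omega_\emptyset$, so that $\omega(a,0)$ is Donoho's modulus.

The modulus increases with $D$, $a$ and $b$. By convexity,
$$\omega_D(\lambda a,\lambda b)\le\lambda\,\omega_D(a,b)\qquad(\lambda\ge1).\tag{4}$$

Let $B(w)=\inf_{c}\sup_{\mathcal K}|c+\langle w,\theta\rangle-\tau|$ be the maximum bias of the weighting estimator $c+\langle w,Y\rangle$ on clean data. Standard duality gives the following form.

**Lemma 1.** *For $a>0$ and $b\ge0$,*
$$\omega_D(a,b)=\inf\{2B(w)+a\|w\|_2+b\|w\|_1:\ w_i=0\text{ for }i\in D\}.$$

## 3 Minimax Bounds Under Heterogeneous Contamination

Our upper bounds hold in a model larger than (2).

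**Assumption 1.** *The vectors $\xi$ and $-\xi$ have the same law. For every $1$-Lipschitz function $f$ on Euclidean $\mathbb R^n$ and every $\lambda\in\mathbb R$,*
$$\mathbb E\exp[\lambda\{f(\xi)-\mathbb Ef(\xi)\}]\le\exp(\lambda^2\sigma^2/2).$$

**Assumption 2.** *There is a random set $S$, independent of $\xi$, that contains each unit independently with probability at most $\varepsilon$, such that $Y_i=\theta_i+\xi_i$ for $i\notin S$. The outcomes in $S$ are arbitrary and may depend on $\theta$, $\xi$ and $S$.*

The error law is otherwise unknown. Assumption 1 holds for $\mathcal N(0,\Sigma)$ with any $\Sigma\preceq\sigma^2I$. It also holds for symmetric densities $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$ (Ledoux, 2001).

Let $R^*(\varepsilon)$ be the minimax error over all laws that satisfy both assumptions. Then $R(\varepsilon)\le R^*(\varepsilon)$.

### 3.1 Lower Bound

Let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$.

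**Theorem 1.** *For every convex $\mathcal K$,*
$$R(\varepsilon)\ge\tfrac12\,\omega(2\sigma z_\alpha,2\sigma\varepsilon)\ge\tfrac12\,\omega(\sigma,\sigma\varepsilon).$$

This bound combines the two-point arguments of Donoho and Huber. A similar thresholded distance appears in Diakonikolas et al. (2026, Corollary 3.5). Our contribution is the converse.

### 3.2 Upper Bounds

Following Talagrand (2010), call a random set $D$ *$q$-spread* if $P(I\subset D)\le q^{|I|}$ for every set $I$. Define
$$\Omega_q(a,b)=\sup_{D\ q\text{-spread}}\ \min\{\omega_{D_0}(a,b):P(D=D_0)>0\}.$$
This is the largest modulus that a spread deletion can force with certainty.

**Theorem 2.** *Let $q\in(0,1]$, $\kappa=\sqrt{2\log(16/\alpha)}$ and $\rho=\alpha q^2/\{512(\kappa+1)^2\}$. For every convex $\mathcal K$ and every $\varepsilon\le\rho$,*
$$R^*(\varepsilon)\le\tfrac12\,\Omega_q\Big(2\sigma(\kappa+1),\ \frac{4\sigma\varepsilon}{\rho}\sqrt{2\log(2/\rho)}\Big).$$

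The constants do not depend on $n$. The factor $1/2$ is the same as in Theorem 1, and $(\kappa+1)/z_\alpha\to1$ as $\alpha\to0$.

The estimator is built from a list of acceptable pairs of an error vector and an outlier set. A linear program of exponential size fixes this list before the outcomes are seen. We collect all effects $\tau$ that explain the data through an acceptable pair and report the midpoint of their range.

The proof rests on the following idea. Two explanations of the same data have means that differ by $\xi'-\xi$ outside their outlier sets. This alone says little, because $\xi'-\xi$ has size $\sigma$ in every coordinate. If no good list exists, however, duality supplies a whole distribution of conflicting explanations. We link about $\rho/\varepsilon$ conflicts so that each starts near the error vector at which the previous one ended. After averaging, the discrepancy in $\tau$ persists, while the errors telescope to a size proportional to $\sigma\varepsilon$. The accumulated outlier sets stay spread. We see this for half of them by reading the chain forward, and for the other half by reading it backward.

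We next give two explicit forms of the bound. Let $U$ contain each unit independently with probability $p$. Define the upper median
$$\omega^{(p)}(a,b)=\inf\{t:P(\omega_U(a,b)>t)<1/2\}.$$

**Theorem 3.** *Fix $p\in(0,1/2]$. There are $c,C>0$, depending only on $\alpha$ and $p$, such that the following hold for every design and every convex $\mathcal K$.*

*(a) If $\varepsilon\le c/\log^2n$, then*
$$\tfrac12\,\omega(\sigma,\sigma\varepsilon)\le R(\varepsilon)\le R^*(\varepsilon)\le C\,\omega^{(p)}(\sigma,\sigma\varepsilon\log^3n).$$

*(b) If $\varepsilon\le c$, then*
$$\tfrac12\,\omega(\sigma,\sigma\varepsilon)\le R(\varepsilon)\le R^*(\varepsilon)\le C\max_{|D|\le pn}\omega_D(\sigma,\sigma\varepsilon).$$

Suppose that the relevant deletion changes the modulus by a bounded factor. Then (a) determines the minimax error up to the logarithms attached to $\varepsilon$, and (b) determines it up to a constant. Neither part requires a pilot estimate of $\theta$.

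**Remark (other errors).** Suppose that the errors are independent and symmetric, with unknown laws satisfying $P(|\xi_i|>s)\le\varepsilon'$. Count errors beyond $s$ as outliers, and add independent $\mathcal N(0,2s^2)$ noise to the outcomes. Given the magnitudes of the bounded errors, the new error density has $\nabla^2V\succeq(2s)^{-2}I$. Hence the upper bounds apply, for a randomized estimator, with $\sigma=2s$ and ratio $\varepsilon+\varepsilon'$.

**Remark (gross outliers).** Harada and Fujisawa (2021) consider outliers far from the bulk of the outcomes. If $|\theta_i|\le H$ on $\mathcal K$, these need not be counted in $\varepsilon$. In model (2), discard the outcomes with $|Y_i|>H+\sigma\sqrt{2\log(2n/\alpha)}$. With probability at least $1-\alpha$, only outliers are discarded. Given the set of outliers beyond this cutoff, the other units again follow (2). Our bounds apply to them with total failure probability $2\alpha$, and $\varepsilon$ need only bound their conditional contamination ratios.

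### 3.3 Summary

Table 1 collects the bounds, including the negative result of the next section.

| Design | Range of $\varepsilon$ | Lower bound | Upper bound |
|---|---|---|---|
| arbitrary | $\varepsilon\le c/\log^2n$ | $\omega(\sigma,\sigma\varepsilon)$ | $\omega^{(p)}(\sigma,\sigma\varepsilon\log^3n)$ |
| arbitrary | $\varepsilon\le c$ | $\omega(\sigma,\sigma\varepsilon)$ | $\max_{\lvert D\rvert\le pn}\omega_D(\sigma,\sigma\varepsilon)$ |
| cycle design, with finite $\omega^{(1/2)}$ | $\varepsilon\ge C/\log n$ | $\infty$ | none |

*Table 1: Bounds on the minimax error, up to constants.*

## 4 Limits of Outlier Resistance

Consider the two-way fixed-effects model. The mean of an observation is an individual effect plus a period effect plus $\tau T$, and all parameters are unrestricted.

The *cycle design* has $N$ groups that share no individuals or periods. In each group, $k$ observations join $k/2$ individuals and $k/2$ periods in a cycle, where $k\ge4$ is even. Exactly one observation in each cycle is treated, and $n=Nk$.

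Let $c_i=\pm1$ alternate around each cycle, with $c_i=1$ at the treated observation. The cycle sum $\sum c_iY_i$ removes the fixed effects and has mean $\tau$ on clean data.

**Theorem 4.** *There is an absolute constant $C_0$ such that the cycle design has the following properties.*

*(a) We have $\omega(a,b)\le a\sqrt{k/N}+bk$. If $N=4^k$, then also $\omega^{(1/2)}(a,b)\le a\sqrt{2k/2^k}+bk$.*

*(b) For every $N$, we have $R(\varepsilon)=\infty$ whenever $\varepsilon\ge C_0/k$.*

The case $N=1$ shows that deletion cannot be omitted from Theorem 3. For $N=4^k$ we have $k\ge(\log n)/2$, so Theorem 3(a) cannot extend to $\varepsilon=2C_0/\log n$. We do not close the gap between $1/\log^2n$ and $1/\log n$. The outliers used in the proof are arbitrarily far from the clean outcomes that they replace.

Heterogeneity is essential in this example. Suppose instead that every outcome is shifted with the same probability $\varepsilon$, by independent amounts with a common law. Each cycle sum is then symmetric about $\tau$, and its law has an $\mathcal N(\tau,k\sigma^2)$ component of weight $(1-\varepsilon)^k$. Take $N=4^k$ and a fixed $\varepsilon<1/2$. By Hoeffding's inequality, the median of the cycle sums has error $O_P(\sigma\sqrt k\,\{2(1-\varepsilon)\}^{-k})$, which tends to zero.

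## 5 Rates in Particular Models

For independent sampling, random deletion only reduces the sample size. Let $\omega_n$ be the modulus based on the first $n$ units. We assume that it is measurable in the design, and we read probabilities involving $R$ or $R^*$ as outer probabilities.

**Corollary 1.** *Let the $(T_i,X_i)$ be i.i.d. from any law, and suppose that $\mathcal M$ and $\tau$ do not depend on the sample. If $\varepsilon\le c/\log^2n$, then for every $t>0$,*
$$P\{\omega_n(\sigma,\sigma\varepsilon)>2t\}\le P\{R(\varepsilon)>t\}\le P\{R^*(\varepsilon)>t\}\le2P\{C\omega_{\lfloor n/3\rfloor}(\sigma,\sigma\varepsilon\log^3n)>t\}+2e^{-n/18}.$$
*The constants depend only on $\alpha$.*

The next result concerns the Lipschitz model of Armstrong and Kolesár (2021).

**Corollary 2.** *Let $\mathcal M$ consist of all $m$ for which $m(0,\cdot)$ and $m(1,\cdot)$ are $A$-Lipschitz on a given metric space, and let $\tau$ be (1). For every design and $\varepsilon\le c/\log^2n$,*
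$$\tfrac12\,\omega(\sigma,0)+\sigma\varepsilon\le R(\varepsilon)\le R^*(\varepsilon)\le C\{\omega^{(p)}(\sigma,0)+\sigma\varepsilon\log^3n\}.$$
*The constants depend only on $\alpha$ and $p$.*

The modulus terms are, up to constants, the clean minimax errors before and after deletion. The contamination term does not depend on $A$, the dimension or the overlap.

**Corollary 3.** *Fix $\eta\in(0,1/2]$. Let $\theta=\tau T+\mathbf X\beta$ with $(\tau,\beta)$ unrestricted, where $\mathbf X$ is any fixed matrix of rank at most $(1-\eta)n$. Let the $T_i$ be independent Bernoulli variables with unknown propensity scores in $[\eta,1-\eta]$. With probability at least $1-Ce^{-cn}$ over $T$, for all $\varepsilon\le c$,*
$$\tfrac12\,\sigma(n^{-1/2}+\varepsilon)\le R(\varepsilon)\le R^*(\varepsilon)\le C\sigma(n^{-1/2}+\varepsilon).$$
*The constants depend only on $\alpha$ and $\eta$.*

The controls may contain arbitrary leverage points or fixed effects for very small groups.

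Theorem 2 can also be sharp when a few units carry most of the information. Let $\theta=\tau x$ for any fixed $x\in\mathbb R^n$. Taking expectations over $D$ in the constraint of (3) gives $\Omega_{1/4}(a,b)\le\omega(2a,b)$. Hence, for $\varepsilon\le c$, the minimax error is within a constant of
$$\sup\Big\{t:\sum_i(|tx_i|-\sigma\varepsilon)_+^2\le\sigma^2\Big\}.$$
This is an arbitrary-design counterpart of the univariate rate that Diakonikolas et al. (2026) obtained for a Gaussian regressor.

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177.

Beyhum, J. (2020). High-dimensional inference robust to outliers with $\ell_1$-norm penalization. arXiv:2012.14118.

Bhagoji, A. N., Cullina, D. and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS* 32.

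Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1–28.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 552–576.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46, 1932–1960.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Online and distribution-free robustness: regression and contextual bandits with Huber contamination. arXiv:2010.04157.

Čížek, P. and Čížková, V. (2026). Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.

Dalalyan, A. S. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. arXiv:1904.06288.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

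Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194, 475–495.

Harada, K. and Fujisawa, H. (2021). Outlier-resistant estimators for average treatment effect in causal inference. arXiv:2106.13946.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Ibragimov, I. A. and Khas'minskii, R. Z. (1985). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* 29, 18–32.

Juditsky, A. and Nemirovski, A. (2020). *Statistical Inference via Convex Optimization*. Princeton University Press.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

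Lindner, A., Pan, L. and Sato, K. (2018). On quasi-infinitely divisible distributions. *Trans. Amer. Math. Soc.* 370, 8483–8520.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Steinhardt, J., Charikar, M. and Valiant, G. (2017). Resilience: a criterion for learning in the presence of arbitrary outliers. arXiv:1703.04940.

Talagrand, M. (2010). Are many small sets explicitly small? *Proceedings of STOC 2010*.

## Appendix A: Proofs for the Modulus and the Lower Bound

### A.1 Proof of Lemma 1

We have $2B(w)=\sup\{t-\langle w,g\rangle:(g,t)\in\mathcal K-\mathcal K\}$. Hölder's inequality therefore gives "$\le$".

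For the converse, assume that $\omega_D=\omega_D(a,b)$ is finite. Let $E\subset\mathbb R^{D^c}$ be the constraint set in (3), which is a neighborhood of the origin. The projection of $\mathcal K-\mathcal K$ onto $\mathbb R^{D^c}\times\mathbb R$ is disjoint from $E\times(\omega_D,\infty)$. Hence there are $(w,s)\ne0$ and $c$ such that $st-\langle w,g\rangle\le c$ on the first set and $st-\langle w,g\rangle\ge c$ on the second.

Necessarily $s\ge0$ and $c\ge0$. If $s=0$, then $\langle w,g\rangle\le0$ on $E$, which forces $w=0$. So we may take $s=1$, and
$$2B(w)\le c\le\omega_D-a\|w\|_2-b\|w\|_1 .\qquad\square$$

### A.2 Proof of Theorem 1

Take $(\theta,\tau),(\theta',\tau')\in\mathcal K$ whose difference is feasible for $\omega(2\sigma z_\alpha,2\sigma\varepsilon)$. Let $v$ be $\theta-\theta'$ clipped coordinatewise to $[-2\sigma\varepsilon,2\sigma\varepsilon]$, and put $u=\theta-\theta'-v$. After moving $(\theta,\tau)$ arbitrarily little toward $(\theta',\tau')$, we may assume $\|u\|_2<2\sigma z_\alpha$.

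Let $\phi_i$ and $\phi_i'$ be the normal densities with variance $\sigma^2$ and means $\theta_i'+v_i$ and $\theta_i'$. Their total variation distance $d_i$ is at most $2\varepsilon/\sqrt{2\pi}\le\varepsilon$. With $\varepsilon_i=d_i/(1+d_i)$, there are densities $\delta_i,\delta_i'$ such that
$$(1-\varepsilon_i)\phi_i+\varepsilon_i\delta_i=\frac{\max(\phi_i,\phi_i')}{1+d_i}=(1-\varepsilon_i)\phi_i'+\varepsilon_i\delta_i' .$$

Use $\delta_i$ under $\theta$ and $\delta_i'$ under $\theta'$. The two laws of $Y$ then arise by applying the same contamination to $\mathcal N(\theta,\sigma^2I)$ and $\mathcal N(\theta'+v,\sigma^2I)$. Their total variation distance is at most $2\Phi(\|u\|_2/(2\sigma))-1<1-2\alpha$, where $\Phi$ is the standard normal distribution function. An estimator with error bound $r<(\tau-\tau')/2$ would make this distance at least $1-2\alpha$.

This proves the first inequality. The second follows from $2z_\alpha>1$. $\square$

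## Appendix B: Proofs of the Upper Bounds

We use two published results.

**Transport inequality** (Bobkov and Götze, 1999). If $P$ satisfies the concentration bound in Assumption 1, then $W_1(\nu,P)\le\sigma\sqrt{2\,\mathrm{KL}(\nu\|P)}$ for every law $\nu$. Here $W_1$ is the least expected Euclidean distance over couplings.

**Spread theorem** (Frankston et al., 2021, Theorem 1.1, in its dual form). There is an absolute constant $K_0\ge2$ with the following property. If a $q$-spread random set belongs almost surely to an increasing family $\mathcal B$ of subsets of $\{1,\dots,n\}$, then $P(U\in\mathcal B)\ge1/2$ for the $p$-random set $U$ whenever $K_0q\log n\le p\le1$.

Estimating by an acceptable explanation of the data is a standard device; see Steinhardt, Charikar and Valiant (2017). The duality in Step 3 is that between fractional vertex covers and matchings. A related duality was used for adversarial classification by Bhagoji, Cullina and Mittal (2019).

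### B.1 Proof of Theorem 2

Put
$$K=16/\alpha,\qquad h=\sigma/4,\qquad s=\sqrt{2\log(2/\rho)},\qquad M=\lfloor\rho/\varepsilon\rfloor\ge\rho/(2\varepsilon),$$
$$a=2\sigma(\kappa+1),\qquad b=4\sigma\varepsilon s/\rho,\qquad t_0=\Omega_q(a,b).$$
We may assume $t_0<\infty$. By adding units to $S$ independently, we may also assume that each unit lies in $S$ with probability exactly $\varepsilon$. Denote this law of $S$ by $\mu$.

**Step 1: Discretization.** Choose a centered cube that has probability at least $1-\alpha/4$ under every law in Assumption 1. Inside the cube, let $Q(\xi)$ round each coordinate toward zero to a multiple of $h/\sqrt n$. Outside it, put $Q(\xi)=*$. Inside the cube, $Q$ is odd, takes values in a finite set $\mathcal Z$, and satisfies $\|Q(\xi)-\xi\|_2<h$.

The possible laws of $Q(\xi)$ lie in a finite-dimensional simplex. So there are $P_1,\dots,P_J$ satisfying Assumption 1 such that each of these laws is within total variation $\alpha/4$ of the law of $Q(\xi)$ under some $P_j$. Write $p_j(z)=P_j(Q(\xi)=z)$ for $z\in\mathcal Z$. Then $p_j(z)=p_j(-z)$.

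**Step 2: The estimator.** A *state* is a triple $v=(j,z,S)$ with $j\le J$, $z\in\mathcal Z$ and $S\subset\{1,\dots,n\}$. Draw an *arc* from the tail $(j,z,S)$ to the head $(j',z',S')$ if some $(g,t)\in\mathcal K-\mathcal K$ satisfies
$$t>t_0,\qquad\|(g-(z'-z))_{(S\cup S')^c}\|_2\le2h .\tag{A1}$$
Loops are allowed. Consider the linear program
$$\Delta=\min_{x\ge0}\ \max_j\sum_{z,S}p_j(z)\mu(S)\,x_{(j,z,S)}\quad\text{subject to }x_v+x_{v'}\ge1\text{ for every arc }v\to v'.$$

For an optimal $x$, call $v$ *acceptable* if $x_v<1/2$. No arc joins two acceptable states. Let $\mathcal C(Y)$ be the set of $\tau$ for which there are $(\theta,\tau)\in\mathcal K$ and an acceptable $(j,z,S)$ with
$$\|(Y-\theta-z)_{S^c}\|_2<h .$$

Suppose that $\tau,\tau'\in\mathcal C(Y)$ and $\tau-\tau'>t_0$. Then $(\theta-\theta',\tau-\tau')$ satisfies (A1) for the two acceptable states, which is impossible. Thus $\mathcal C(Y)$ has diameter at most $t_0$.

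Let $\hat\tau$ be the midpoint of the infimum and supremum of $\mathcal C(Y)$, or $0$ if the set is empty. It is Borel measurable because each condition on $Y$ is open.

For each $j$, the unacceptable states have $p_j\otimes\mu$-mass at most $2\Delta$. By Step 1, the true $\tau$ belongs to $\mathcal C(Y)$ with probability at least $1-\alpha/2-2\Delta$, whatever the outliers are. It therefore suffices to prove $\Delta\le\alpha/4$. Suppose that $\Delta>\alpha/4$.

**Step 3: A distribution on arcs.** Linear programming duality gives a probability vector $(\lambda_j)$ and nonnegative arc weights of total mass $\Delta$. At each state $(j,z,S)$, the incoming and outgoing weights sum to at most $\lambda_jp_j(z)\mu(S)$.

The *mirror* of $(j,z,S)\to(j',z',S')$ is $(j',-z',S')\to(j,-z,S)$. By (A1), it is again an arc. Average the weight of each arc with that of its mirror. Since $p_j$ is symmetric, the constraints still hold.

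We now prune. Whenever the total weight leaving $(j,z,\cdot)$ is positive but less than $(\Delta/4)\lambda_jp_j(z)$, remove those arcs and their mirrors. Each pair $(j,z)$ is treated at most once, so at most $\Delta/2$ of the mass is lost.

Normalize the remaining weights to a probability law $\gamma$ on arcs. Let $\nu$ and $\nu'$ be the laws of $(j,z)$ and $(j',z')$ under $\gamma$. Mirror invariance gives $\nu'(j,z)=\nu(j,-z)$. Since $4/\Delta\le K$, we have
$$\nu(j,z)\le K\lambda_jp_j(z),\qquad\nu'(j,z)\le K\lambda_jp_j(z),\tag{A2}$$
$$\gamma(S\mid j,z)\le K\mu(S),\qquad\gamma(S'\mid j',z')\le K\mu(S').\tag{A3}$$
The first bound in (A3) comes from the pruning, and the second from mirror invariance.

**Step 4: Coupling heads to tails.** The laws $\nu$ and $\nu'$ give the same mass $\nu(j)$ to each $j$. For $\nu(j)>0$, define a law $\tilde\nu_j$ on the cube by
$$\frac{d\tilde\nu_j}{dP_j}(\xi)=\frac{\nu(Q(\xi)\mid j)}{p_j(Q(\xi))}\le\frac{K\lambda_j}{\nu(j)} .$$
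Jensen's inequality gives
$$\sum_j\nu(j)\,\mathrm{KL}(\tilde\nu_j\|P_j)\le\sum_j\nu(j)\log\frac{K\lambda_j}{\nu(j)}\le\log K .$$

The law $P_j$ is symmetric. By the transport and triangle inequalities, $\tilde\nu_j$ is within $W_1$-distance $2\sigma\sqrt{2\,\mathrm{KL}(\tilde\nu_j\|P_j)}$ of its reflection. Rounding maps these two laws to $\nu(\cdot\mid j)$ and $\nu'(\cdot\mid j)$. Averaging over $j$, we obtain a coupling of $(j',z')\sim\nu'$ and $(j,z)\sim\nu$ with
$$\mathbb E\|z'-z\|_2\le2\sigma\kappa+2h .\tag{A4}$$

**Step 5: The chain.** We construct arcs $e_l:(j_l,z_l,S_l)\to(j_l',z_l',S_l')$ for $l=1,\dots,M$. Draw $e_1$ from $\gamma$. Given $e_1,\dots,e_l$, proceed as follows.

1. Draw $(j_{l+1},z_{l+1})$ from the coupling of Step 4, conditioned on $(j_l',z_l')$.
2. Draw $e_{l+1}$ from $\gamma$, conditioned on $(j_{l+1},z_{l+1})$.

Every $e_l$ has law $\gamma$. Given $(j_l,z_l)$, the arc $e_l$ is independent of the earlier arcs. Given $(j_l',z_l')$, it is independent of the later arcs. Hence (A3) gives, for every set $I$,
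$$\begin{aligned}P(I\subset S_l\mid e_1,\dots,e_{l-1},j_l,z_l)&\le K\varepsilon^{|I|},\\ P(I\subset S_l'\mid e_{l+1},\dots,e_M,j_l',z_l')&\le K\varepsilon^{|I|}.\end{aligned}\tag{A5}$$

Define also the sets of large errors at the two ends,
$$S_0=\{i:|z_{1,i}|>\sigma s\},\qquad S_{M+1}'=\{i:|z'_{M,i}|>\sigma s\}.$$
For nonempty $I$, apply Assumption 1 to the $2^{|I|}$ centered functions $|I|^{-1/2}\sum_{i\in I}\pm\xi_i$. Rounding does not increase magnitudes, so (A2) yields
$$P(I\subset S_0),\ P(I\subset S'_{M+1})\le K(2e^{-s^2/2})^{|I|}=K\rho^{|I|}.\tag{A6}$$

**Step 6: The accumulated set is spread.** Put
$$F=\bigcup_{l=0}^MS_l,\qquad F'=\bigcup_{l=1}^{M+1}S_l',\qquad D=F\cup F'.$$
If $I\subset F$, then $I$ splits into disjoint, possibly empty, parts $I_0,\dots,I_M$ with $I_l\subset S_l$. Condition successively in increasing order of $l$. By (A5), (A6) and $K\ge1$, a given splitting occurs with probability at most $(K\rho)^{|I_0|}\prod_{l\ge1}(K\varepsilon)^{|I_l|}$. Summing over splittings gives
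$$P(I\subset F)\le\{K(\rho+M\varepsilon)\}^{|I|}\le(2K\rho)^{|I|}.$$
Conditioning in decreasing order of $l$ gives the same bound for $F'$.

The sets $F$ and $F'$ may be dependent. The Cauchy–Schwarz inequality nevertheless gives
$$P(I\subset D)\le\sum_{I'\subset I}\sqrt{P(I'\subset F)\,P(I\setminus I'\subset F')}\le(8K\rho)^{|I|/2}=\Big(\frac{q}{2\kappa+2}\Big)^{|I|}.\tag{A7}$$

**Step 7: Telescoping.** Choose a pair $(g_l,t_l)$ satisfying (A1) for each $e_l$. Their average $(\bar g,\bar t)$ lies in $\mathcal K-\mathcal K$ by convexity, and $\bar t>t_0$. We have
$$\sum_{l=1}^M(z_l'-z_l)=z_M'-z_1+\sum_{l=1}^{M-1}(z_l'-z_{l+1}).$$
Outside $D$, we can therefore write $\bar g=u+v$, where $v=(z_M'-z_1)/M$ and
$$\|v\|_\infty\le\frac{2\sigma s}M\le b,\qquad\|u\|_2\le V:=2h+\frac1M\sum_{l=1}^{M-1}\|z_l'-z_{l+1}\|_2 .$$

By (A4), $\mathbb EV\le\sigma(2\kappa+1)$. Markov's inequality gives $P(V\le a)\ge1/(2\kappa+2)$. On this event, $\omega_D(a,b)\ge\bar t>t_0$.

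By (A7), the conditional law of $D$ given $V\le a$ is $q$-spread. It has finite support, on which $\omega_D(a,b)>t_0$. This contradicts $t_0=\Omega_q(a,b)$. Hence $\Delta\le\alpha/4$, and $P(|\hat\tau-\tau|>t_0/2)\le\alpha$. $\square$

### B.2 Proof of Theorem 3

The lower bounds are Theorem 1.

For (a), take $q=p/(K_0\log n)$. The family $\{D:\omega_D(a,b)>\omega^{(p)}(a,b)\}$ is increasing and contains $U$ with probability less than $1/2$. By the spread theorem, it supports no $q$-spread law. Thus $\Omega_q\le\omega^{(p)}$. In Theorem 2, $\rho$ is now a constant multiple of $1/\log^2n$, and $\rho^{-1}\sqrt{\log(2/\rho)}\le C\log^3n$. Inequality (4) completes the proof of (a).

For (b), take $q=p/e$ and $k=\lfloor pn\rfloor+1$. Every $q$-spread set satisfies
$$P(|D|\ge k)\le\binom nkq^k\le(pn/k)^k<1 .$$
So its support contains a set of size at most $pn$, and $\Omega_q\le\max_{|D|\le pn}\omega_D$. Now $\rho$ depends only on $\alpha$ and $p$. Apply Theorem 2 and (4). $\square$

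## Appendix C: Proof of Theorem 4

**Part (a).** The average of the sums over $N'$ intact cycles is unbiased. Its weights have $\|w\|_2=\sqrt{k/N'}$ and $\|w\|_1=k$. Lemma 1 with $N'=N$ gives the first bound.

For $N=4^k$ and $p=1/2$, the number of intact cycles is binomial with mean $2^k\ge16$. By Chebyshev's inequality, it is at least $2^{k-1}$ with probability at least $3/4$. This gives the second bound.

**Part (b).** We first write a shifted compound Poisson law as a mixture of two compound Poisson laws. The factorization used here is familiar from the theory of quasi-infinitely divisible laws (Lindner, Pan and Sato, 2018).

On the unit circle, let $f_\pm(z)=z^2\pm2(z-z^{-1})$. Then
$$f_\pm(e^{ix})=\cos2x+2i\sin x\,(\cos x\pm2).$$
The imaginary part vanishes only when $\sin x=0$, and there $f_\pm=1$. So $f_\pm$ avoids $(-\infty,0]$, and its principal logarithm is smooth.

The Fourier coefficients $a_{\pm,j}$ of this logarithm are absolutely summable. They are real because $f_\pm(\bar z)=\overline{f_\pm(z)}$, and they sum to $\log f_\pm(1)=0$. Hence $f_\pm=A_\pm/B_\pm$, where
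$$A_\pm(z)=\exp\sum_{j\ne0}(a_{\pm,j})_+(z^j-1),\qquad B_\pm(z)=\exp\sum_{j\ne0}(-a_{\pm,j})_+(z^j-1).$$
These are generating functions of compound Poisson laws on $\mathbb Z$. So are $G_0=B_+B_-$, $G_+=A_+B_-$ and $G_-=A_-B_+$. Since $f_++f_-=2z^2$,
$$\tfrac12\{G_+(z)+G_-(z)\}=z^2G_0(z).\tag{A8}$$

Let $C_0$ be the largest total jump intensity of $G_0,G_+,G_-$. Each of the three is the law of a sum of $k$ i.i.d. integer variables $W_i$ with $P(W_i\ne0)\le C_0/k\le\varepsilon$. For $u>0$, the outcomes $Y_i=\theta_i+\xi_i+uc_iW_i$, with independent Gaussian errors, thus follow model (2). Consider two scenarios.

1. The effect is $\tau=2u$, and every cycle uses $G_0$.
2. The effect is $\tau=0$, and each cycle independently uses $G_+$ or $G_-$ with equal probabilities.

By (A8), the vector $Z$ of cycle sums has the same law in both scenarios.

The incidence matrix of an even cycle has rank $k-1$. So the fixed effects span the space $\mathcal V$ of all vectors whose cycle sums vanish. In both scenarios, take the fixed-effect part of $\theta$ to be $L\zeta$, where $L>0$ and $\zeta$ is an independent standard Gaussian vector in $\mathcal V$.

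The data are equivalent to $(Z,Y^0+L\zeta)$, where $Y^0\in\mathcal V$ and $(Z,Y^0)$ depends on neither $\zeta$ nor $L$. Their law is within total variation $\mathbb E\min(1,\|Y^0\|_2/L)$ of the law of $(Z,L\zeta)$. Hence the distance between the two scenarios tends to zero as $L\to\infty$.

Each scenario is a mixture of laws (2) with a fixed $\tau$. An estimator with error bound $r<u$ would make their distance at least $1-2\alpha$. Thus $R(\varepsilon)\ge u$ for every $u$. $\square$

## Appendix D: Proofs of the Corollaries

### D.1 Proof of Corollary 1

The first two inequalities follow from Theorem 1 and $R\le R^*$.

Apply Theorem 3(a) with $p=1/2$. If $R^*(\varepsilon)>t$, then $C\omega_U(\sigma,\sigma\varepsilon\log^3n)>t$ with conditional probability at least $1/2$ given the design. By Markov's inequality, $P\{R^*(\varepsilon)>t\}$ is at most twice the unconditional probability of this event.

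The units outside $U$ are i.i.d. By Hoeffding's inequality, there are at least $n/3$ of them except with probability $e^{-n/18}$. The claim follows because additional observations can only decrease the modulus. $\square$

### D.2 Proof of Corollary 2

The class $\mathcal M-\mathcal M$ consists of all pairs $(f_1,f_0)$ of $2A$-Lipschitz functions. If such a pair is feasible for $\omega_D(a,b)$, then
$$\big((f_1-b)_+,\,-(-f_0-b)_+\big)$$
is feasible for $\omega_D(a,0)$, and its value of (1) is smaller by at most $2b$.

Conversely, if $(f_1,f_0)$ is feasible for $\omega_D(a,0)$, then $(f_1+b,f_0-b)$ is feasible for $\omega_D(a,b)$. Thus $\omega_D(a,b)=\omega_D(a,0)+2b$ for every $D$. Apply Theorem 3(a). $\square$

### D.3 Proof of Corollary 3

The vector $g=tT$ with $t=\sigma(n^{-1/2}+\varepsilon)$ is feasible for $\omega(\sigma,\sigma\varepsilon)$. This gives the lower bound.

Choose $p\in(0,\eta/2]$ with $p\log(e/p)\le\eta^2/1152$. For $|D|\le pn$, let $\Pi_D$ be the orthogonal projection onto the vectors that vanish on $D$ and are orthogonal to the columns of $\mathbf X$. Its rank is at least $\eta n/2$. Since $\operatorname{Var}T_i\ge\eta/2$, we have $\mathbb E\|\Pi_DT\|_2^2\ge\eta^2n/4$.

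We use Talagrand's inequality (Ledoux, 2001, Corollary 4.10): a convex $1$-Lipschitz function of independent variables in $[0,1]$ deviates from its median by at least $x$ with probability at most $4e^{-x^2/4}$. It follows that the median of $\|\Pi_DT\|_2$ is at least $\eta\sqrt n/2-4$, which exceeds $\eta\sqrt n/3$ for large $n$. Therefore
$$P(\|\Pi_DT\|_2<\eta\sqrt n/4)\le4e^{-\eta^2n/576}.$$

There are at most $(e/p)^{pn}$ sets $D$. So, with probability at least $1-4e^{-\eta^2n/1152}$, we have $\|\Pi_DT\|_2\ge\eta\sqrt n/4$ for all of them. Small $n$ is covered by increasing $C$.

On this event, $w=\Pi_DT/\|\Pi_DT\|_2^2$ vanishes on $D$ and satisfies
$$B(w)=0,\qquad\|w\|_2\le\frac4{\eta\sqrt n},\qquad\|w\|_1\le\frac4\eta .$$
Lemma 1 and Theorem 3(b) give the upper bound. $\square$
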